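# A Complexity Analysis of Learning under Linear Differential Constraints with Variable Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physical laws and continuous invariances enter a learning problem as differential equations that the target satisfies. We determine how much such knowledge helps for every linear system with polynomial or real-analytic coefficients. The system may be overdetermined, degenerate or singular, and of any order and type. Suppose that the degree-$K$ Taylor polynomials of its solutions at a generic point form a space of dimension $\Theta(K^k)$. For polynomial coefficients, we show that kernel ridge regression learns solutions of Sobolev smoothness $s$ at the rate $n^{-2s/(2s+k)}$ on every Lipschitz domain whose boundary lies in an algebraic hypersurface. Analytic coefficients and boundaries cost a logarithmic factor. Conversely, for every system, no estimator improves on this rate by more than logarithmic factors on almost every small ball around a generic point. We also obtain the gain from invariance under arbitrary analytic vector fields, which need not generate a compact group.

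**Keywords:** Physics-Informed Learning · Learning Theory · Invariances · Minimax Rates.

## 1 Introduction

In many regression tasks measurements are expensive, while some equations satisfied by the target are known in advance. A temperature obeys a heat equation, and a quantity that does not change along a flow is annihilated by the vector field of that flow. Physics-informed learning (Raissi et al., 2019) and tangent propagation (Simard et al., 1991) build such equations into the training objective. Without them, a function of $d$ variables with $s$ derivatives is learned at the rate $n^{-2s/(2s+d)}$. Doumèche et al. (2024a,b) raised the problem of quantifying the improvement for general linear equations, whose coefficients may vary over the domain. This paper solves it for exactly satisfied systems with analytic coefficients: $d$ is replaced by an integer $k$ that can be read off from the local Taylor expansions of solutions.

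Sections 2 and 3 cover earlier work and the statistical setting. Section 4 defines $k$ and collects the local facts that we need. Section 5 proves the upper bound (Theorems 1 and 2) and a lower bound with the same exponent for every system (Theorem 3). Section 6 applies both to invariances. Section 7 shows by an example that Lipschitz regularity of the boundary alone is not enough, and Section 8 discusses what remains open.

## 2 Related Work

Two lines of work are closest to ours. Doumèche et al. (2024a) show that least squares with a Sobolev penalty and a linear differential penalty is a kernel method. They reduce its rate to an eigenvalue problem, which they solve for the operator $d/dx$. Doumèche et al. (2024b) estimate the eigenvalues numerically and describe the analysis of more complex operators as a remaining challenge. Doumèche (2026) proves minimax rates for equations that hold approximately. For several families of single equations, that work finds the Sobolev rate of dimension $d-1$ for exact solutions. Other recent analyses of physical priors include Koshizuka and Sato (2025), Brogat-Motte et al. (2026) and the preprint arXiv:2612.37278. For elliptic equations, eigenvalue problems on solution spaces go back to Birman and Solomyak (1979).

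The second line concerns symmetry. Tahmasebi and Jegelka (2023) show that invariance under a compact Lie group acting on a compact manifold replaces the dimension of the manifold by that of the quotient.

Our result differs in that it uses no structure of the equations beyond linearity and analyticity. We need no well-posed boundary value problem, no constant coefficients and no group to average over. Freezing the coefficients does not even predict the answer, since equations with variable coefficients can imply further equations through their commutators.

Several ideas in the proofs have earlier sources. The integer $k$ is the differential type of Kolchin (1964), and Lemmas 1 and 2 are quantitative forms of the theory of Riquier (1910). Counting differential operators of bounded order and degree is a technique of Bernstein (1972) and Zeilberger (1990), extended to infinite-dimensional solution spaces by Chyzak et al. (2009). Comparing Gram determinants on nested balls follows Colding and Minicozzi (1997) and Li (1997).

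## 3 The Constrained Regression Setting

We treat two cases together. In the *polynomial case*, $U=\mathbb R^d$ and $\mathcal A$ is the ring of real polynomials. In the *analytic case*, $U\subset\mathbb R^d$ is open and connected and $\mathcal A$ is the ring of real-analytic functions on $U$. We are given finitely many equations for a function $f=(f_1,\dots,f_q)$,
$$
L_if=\sum_{j,\alpha}a_{ij\alpha}(x)\,\partial^\alpha f_j=0,\qquad a_{ij\alpha}\in\mathcal A. \tag{1}
$$

The feature domain $\Omega$ is a bounded Lipschitz domain with $\overline\Omega\subset U$. We call it *admissible* if some nonzero $b\in\mathcal A$ vanishes on $\partial\Omega$. Balls, boxes, cylinders and annuli are admissible.

Fix an integer $s>d/2$. We write $\|\cdot\|$ and $\|\cdot\|_s$ for the norms of $L^2(\Omega)$ and $H^s(\Omega)$. The hypothesis space $\mathcal S$ is the closed subspace of $H^s(\Omega;\mathbb R^q)$ on which (1) holds in the sense of distributions.

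We observe $n$ independent copies of $(X,Y)$, where $\mathbb E[Y\mid X]=f^*(X)$ for some $f^*\in\mathcal S$ with $\|f^*\|_s\le1$. Each coordinate of $Y$ has conditional variance at most $\sigma^2>0$, and $X$ has a density on $\Omega$ bounded by $\kappa/\mathrm{vol}(\Omega)$ with $\kappa\ge1$. The minimax risk over these distributions is
$$
R_n(\Omega)=\inf_{\hat f}\,\sup\ \mathbb E|\hat f(X)-f^*(X)|^2 .
$$
Our estimator is kernel ridge regression in $\mathcal S$,
$$
\hat f_\lambda=\arg\min_{f\in\mathcal S}\ \frac1n\sum_{i=1}^n\big(f_{J_i}(X_i)-Y_{i,J_i}\big)^2+\lambda\|f\|_s^2. \tag{2}
$$
The $J_i$ are independent and uniform in $\{1,\dots,q\}$, and serve only to reduce vector outputs to scalar ones.

The constants $c,C>0$ may change from line to line. They depend on the system, the domain, $s$, $\sigma$ and $\kappa$, and never on $n$ or on the scales $K,N$ below. We use two classical facts about polynomials of degree at most $K$, for $K\ge1$.

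* **(P1)** The $L^2(\Omega)$ projection $\Pi_K$ onto these polynomials satisfies $\|f-\Pi_Kf\|\le CK^{-s}\|f\|_s$. This follows from Sobolev extension and Jackson's inequality on a cube (Canuto and Quarteroni, 1982).
* **(P2)** The coefficients of such a polynomial are at most $C^K$ times its $L^2$ norm on a fixed real ball.

## 4 A Dimension for Differential Systems

Let $\mathbb F$ be the field of fractions of $\mathcal A$, and let $\mathcal D$ be the ring of linear differential operators with coefficients in $\mathbb F$. The $L_i$ generate a left submodule $\mathcal M\subset\mathcal D^q$, which consists of all consequences of (1). A *monomial* $\mu=\partial^\alpha e_j$ has order $|\mu|=|\alpha|$ and acts by $\mu f=\partial^\alpha f_j$. We order monomials lexicographically by $(|\alpha|,\alpha_1,\dots,\alpha_d,j)$.

The set of leading monomials of nonzero elements of $\mathcal M$ is closed under differentiation. By Dickson's lemma it consists of the derivatives of a finite set $\Gamma$. For each $\mu_0\in\Gamma$ fix a relation
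$$
\mu_0\equiv\sum_{\nu<\mu_0}a_{\mu_0\nu}\,\nu\pmod{\mathcal M},\qquad a_{\mu_0\nu}\in\mathbb F. \tag{3}
$$
The set $B$ of monomials that are not leading monomials is an $\mathbb F$-basis of $\mathcal D^q/\mathcal M$. So each monomial has a unique normal form
$$
\mu\equiv\sum_{\beta\in B,\ |\beta|\le|\mu|}r_{\mu\beta}\,\beta .
$$

Let $h\in\mathcal A\setminus\{0\}$ be a common denominator of the $a_{\mu_0\nu}$ and of the operators that express the relations (3) through the $L_i$. A point is *regular* if $h$ does not vanish there. On the set of regular points, every distributional solution satisfies (3).

We assume $B\ne\emptyset$, since otherwise $\mathcal S=\{0\}$. Put $B_K=\{\beta\in B:|\beta|\le K\}$ and $\omega(K)=|B_K|$. By inclusion and exclusion, $\omega(K)$ is a polynomial for large $K$. Its degree $k\in\{0,\dots,d\}$ is the *type* of the system. Thus
$$
cK^k\le\omega(K)\le CK^k\qquad(K\ge1).
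$$

We need bounds on the normal forms. Fix an integer $E$ larger than $q$ and than all orders in $\Gamma$, and define
$$
\ell(\partial^\alpha e_j)=E^{d+1}|\alpha|+\sum_{i=1}^dE^{d+1-i}\alpha_i+j .
$$
Then $\ell(\nu)<\ell(\mu_0)$ in (3), and $\ell(\mu)\le C(1+|\mu|)$ for all $\mu$.

**Lemma 1.** *Put $\tilde r_{\mu\beta}=h^{\ell(\mu)}r_{\mu\beta}$.*

*(a) We have $\tilde r_{\mu\beta}\in\mathcal A$, with degree at most $C\ell(\mu)$ in the polynomial case. Every distributional solution satisfies $\mu f=\sum_\beta r_{\mu\beta}\,\beta f$ on the set of regular points.*

*(b) For each compact subset of $U$ there are a constant $A$ and a complex neighborhood on which all $\tilde r_{\mu\beta}$ are holomorphic and*
$$
\sum_\beta|\beta|!\,|\tilde r_{\mu\beta}(z)|\le|\mu|!\,A^{\ell(\mu)} .
$$

*Proof.* We use induction along the order of monomials. For $\mu\in B$ the claims hold if $A\ge\sup|h|$. Otherwise $\mu=\partial^\gamma\mu_0$ with $\mu_0\in\Gamma$, and differentiating (3) gives
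$$
\mu\equiv\sum_{\nu<\mu_0}\sum_{\delta\le\gamma}\binom\gamma\delta(\partial^\delta a_{\mu_0\nu})\,\nu',\qquad \nu'=\partial^{\gamma-\delta}\nu<\mu .
$$
Solutions satisfy this relation on the set of regular points. Put $a^{(\delta)}_\nu=h^{1+|\delta|}\partial^\delta a_{\mu_0\nu}$. This function lies in $\mathcal A$, and has degree at most $C(1+|\delta|)$ in the polynomial case. We obtain
$$
\tilde r_{\mu\beta}=\sum_{\nu,\delta}\binom\gamma\delta\,h^{\ell(\mu)-\ell(\nu')-1-|\delta|}\,a^{(\delta)}_\nu\,\tilde r_{\nu'\beta}. \tag{4}
$$
The exponent of $h$ is nonnegative, so (a) follows.

For (b), work on a small complex neighborhood of the compact set. If $h(z)\neq0$, then $|h|\ge|h(z)|/2$ on a polydisc of radius $c|h(z)|$ around $z$. Cauchy's estimate on that polydisc gives $|a_\nu^{(\delta)}(z)|\le\delta!\,A_0^{1+|\delta|}$ for a constant $A_0$. By continuity this also holds where $h$ vanishes. Moreover,
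$$
\binom\gamma\delta\delta!\,|\nu'|!\le\frac{|\gamma|!}{(|\gamma|-|\delta|)!}\,(|\mu|-|\delta|)!\le|\mu|!\,.
$$
Hence (4) and the induction hypothesis give the bound
$$
|\mu|!\,A^{\ell(\mu)}\sum_{\nu<\mu_0}\ \sum_{\delta\in\mathbb N^d}(A_0/A)^{1+|\delta|}.
$$
The double sum is at most $1$ once $A$ is a large enough constant. ∎

**Lemma 2.** *Let $x_0$ be regular. There are $R,C>0$ with the following property. For every finitely supported real family $(y_\beta)_{\beta\in B}$ there is a real solution $f$, depending linearly on $y$, with $\beta f(x_0)=|\beta|!\,y_\beta$. It is holomorphic and bounded by $C\max_\beta|y_\beta|$ on the complex ball of radius $R$ around $x_0$.*

*Proof.* Define a power series $f$ at $x_0$ by
$$
\mu f(x_0)=\sum_\beta r_{\mu\beta}(x_0)\,|\beta|!\,y_\beta .
$$
By Lemma 1(b), $|\mu f(x_0)|\le|\mu|!\,C^{1+|\mu|}\max|y_\beta|$. Since $|\alpha|!\le d^{|\alpha|}\alpha!$, the series converges on a fixed ball with the stated bound.

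Let $P=\sum_\mu p_\mu\mu\in\mathcal M$ have coefficients in $\mathcal A$. Uniqueness of normal forms gives $\sum_\mu p_\mu r_{\mu\beta}=0$ for every $\beta$, so $Pf(x_0)=0$. Taking $P=\partial^\gamma L_i$ for all $\gamma$ shows that $L_if=0$. ∎

By the two lemmas, **$\omega(K)$ is the dimension of the space of degree-$K$ Taylor polynomials of local analytic solutions at any regular point.** In particular $k$ does not depend on our choices. For polynomials with rational coefficients it can be computed from a Gröbner basis of $\mathcal M$.

**Example: equations and symmetries.** A single scalar equation of order $m\ge1$ has $\omega(K)=\binom{K+d}d-\binom{K-m+d}d$ for $K\ge m$. So $k=d-1$, even if its leading coefficients vanish somewhere in $\Omega$. The wave equation in one time and three space variables has $k=3$. Adding the equations $(x_i\partial_j-x_j\partial_i)f=0$ for spatial rotations leaves one second-order equation in time and radius. Then $\omega(K)=2K+1$ and $k=1$.

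## 5 Analysis of the Constrained Estimator

Both of our bounds go through one measure of complexity. For $N\ge1$ let
$$
\rho(N)=\max\big\{\dim V:\ V\subset\mathcal S\text{ a subspace with }\|f\|_s\le N^s\|f\|\text{ for all }f\in V\big\}.
$$
This number is finite because the embedding of $H^s$ into $L^2$ is compact. The next lemma is a standard conversion of $\rho$ into risk bounds.

**Lemma 3.** *Let $N\ge1$ and $\lambda=N^{-2s}$. Then $R_n(\Omega)\ge c\min\{\lambda,\rho(N)/n\}$. If $\lambda\ge1/n$, then*
$$
\mathbb E|\hat f_\lambda(X)-f^*(X)|^2\le C\Big(\lambda+\frac1n\sum_{j\ge0}4^{-sj}\rho(2^jN)\Big).
$$

*Proof.* For the lower bound assume $\rho=\rho(N)\ge1$, and take an $L^2$-orthonormal basis $f^1,\dots,f^\rho$ of a maximizing subspace. Put $a^2=\min\{\lambda/\rho,\ \sigma^2\mathrm{vol}(\Omega)/(4n)\}$. All functions $a\sum_i\pm f^i$ lie in the unit ball of $\mathcal S$. Under uniform design and Gaussian noise, changing one sign gives Kullback–Leibler divergence $2na^2/(\sigma^2\mathrm{vol}(\Omega))\le1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $R_n(\Omega)\ge c\rho a^2$.

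For the upper bound we use Theorem 1 of Mourtada and Rosasco (2022), which also holds in Hilbert spaces. In a well-specified linear model with parameter $\theta^*$, features of norm at most $R_0$, second moment operator $\Sigma$ and conditional variance at most $\sigma^2$, it bounds the expected excess risk of ridge regression by
$$
\Big(1+\frac{R_0^2}{\lambda n}\Big)^2\lambda\|\theta^*\|^2+\Big(1+\frac{R_0^2}{\lambda n}\Big)\frac{\sigma^2}{n}\operatorname{tr}\big[\Sigma(\Sigma+\lambda)^{-1}\big].
$$
We apply it in $\mathcal S$, with the features that represent $f\mapsto f_J(X)$. The excess risk is then $1/q$ times our loss, and $R_0\le C$ by the Sobolev embedding.

Let $a_i$ be the eigenvalues of $\|\cdot\|^2$ relative to $\|\cdot\|_s^2$ on $\mathcal S$. By the min-max principle, exactly $\rho(2^jN)$ of them are at least $4^{-sj}\lambda$. Since the density of $X$ is bounded, the trace is at most $C\sum_i\min\{1,a_i/\lambda\}$. Grouping the eigenvalues by $j$ finishes the proof. ∎

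### 5.1 Upper Bounds

The type counts local degrees of freedom at one point. Our first main result says that it also bounds the global degrees of freedom of solutions with finite smoothness, including those concentrated near the boundary or near singularities.

The proof is a double count. From $\rho$ solutions we construct about $\rho K^d$ differential operators that act independently on $\mathcal S$. The equations leave room for only about $K^{k+d}$ such operators.

**Theorem 1.** *Let the system have type $k$ and let $\Omega$ be admissible. For all $N\ge1$ we have $\rho(N)\le CN^k$ in the polynomial case, and $\rho(N)\le CN^k\log^d(2N)$ in the analytic case.*

*Proof.* Let $V$ be a maximizing subspace with $L^2$-orthonormal basis $f^1,\dots,f^\rho$. By (P1) there is an integer $K$ with $2N\le K\le CN$ such that $\|f-\Pi_Kf\|\le\|f\|/4$ on $V$. Put $p^i=\Pi_Kf^i$. Since $\Pi_K$ is injective on $V$, we already know that $\rho\le CK^d$.

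*First we cut away the boundary and the singular points.* Let $\eta=(bh)^2$. This is a nonzero analytic function, so the Weierstrass preparation theorem gives $\mathrm{vol}\{x\in\Omega:\eta(x)\le2t\}\le Ct^\theta$ for some $\theta>0$. On $V$ we have $\sup|f|\le CN^s\|f\|$. For $t=K^{-a}$ with a large constant $a$, it follows that
$$
\|f\,\mathbf 1_{\{\eta\le2t\}}\|\le\|f\|/8\qquad(f\in V).
$$

Let $\psi$ be the polynomial with $\psi(0)=0$, $\psi(1)=1$ and $\psi'(u)$ proportional to $u^{2K}(1-u)^{2K}$. It has degree $4K+1$, and its coefficients are at most $C^K$ in absolute value. Set
$$
E_1=\Omega\cap\{t<\eta<2t\},\quad E_2=\Omega\cap\{\eta\ge2t\},\quad \chi_1=\psi(\eta/t-1),\quad\chi_2=1 .
$$
Define $\chi=\chi_l$ on $E_l$ and $\chi=0$ elsewhere. Then $0\le\chi\le1$ and $\chi\in C^{2K}(\mathbb R^d)$. Its support is a compact set of regular points of $\Omega$. Its derivatives up to order $2K$ agree with those of $\chi_l$ on $E_l$, and vanish outside $E_1\cup E_2$.

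*Second, we construct many independent operators.* For real $\xi$ define the $\rho\times\rho$ matrix
$$
G(\xi)_{ji}=\int\chi\,(p^i\cdot f^j)\,e^{-\mathrm i\xi\cdot x}\,dx .
$$
Let $|\xi|\le\xi_0=1/(8\sup_\Omega|x|)$. Every $f$ in the complex span of $V$ satisfies
$$
\|\chi e^{-\mathrm i\xi\cdot x}\Pi_Kf-f\|\le\|\Pi_Kf-f\|+\|(e^{-\mathrm i\xi\cdot x}-1)f\|+\|(\chi-1)f\|\le\tfrac12\|f\| .
$$
Hence $G(\xi)$ is within $1/2$ of the identity in operator norm.

For a tuple $Q=(Q_1,\dots,Q_\rho)$ of complex polynomials of degree at most $K$, define
$$
T_Qf=\sum_{i=1}^\rho Q_i(\partial)\big(\chi\,p^i\cdot f\big),\qquad \|Q\|_*=\sup_{|\xi|\le\xi_0}|Q(\mathrm i\xi)| .
$$
These tuples form a space of dimension at least $\rho K^d/d!$, on which $\|\cdot\|_*$ is a norm. The Fourier transform of the compactly supported distribution $T_Qf^j$ is the $j$-th entry of $G(\xi)Q(\mathrm i\xi)$. Therefore
$$
\|Q\|_*\le2\sup_{|\xi|\le\xi_0}\Big(\sum_{j=1}^\rho\big|\widehat{T_Qf^j}(\xi)\big|^2\Big)^{1/2}. \tag{5}
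$$

*Third, we rewrite these operators using the equations.* By the Leibniz rule, $T_Qf=\sum_{|\mu|\le K}u_\mu\,\mu f$. Each $u_\mu$ is a linear combination of derivatives of order at most $K$ of the components of the $\chi p^i$. Thus $u_\mu\in C^K$, and its product with a distribution of order at most $K$ is well defined. For $f\in\mathcal S$, Lemma 1(a) gives
$$
T_Qf=\sum_{\beta\in B_K}v_\beta\,\beta f,\qquad v_\beta=\sum_{|\mu|\le K}u_\mu r_{\mu\beta}\in C_c^K(\Omega).
$$
Consequently
$$
\widehat{T_Qf}(\xi)=\sum_{\beta=\partial^\alpha e_j\in B_K}(-1)^{|\alpha|}\int_{E_1\cup E_2}f_j\,\partial^\alpha\big(v_\beta e^{-\mathrm i\xi\cdot x}\big)\,dx. \tag{6}
$$

Let $m=\max_{|\mu|\le K}\ell(\mu)\le CK$. Let $u_{\mu,l}$ be $u_\mu$ with $\chi$ replaced by $\chi_l$, and put
$$
w_{\beta,l}=\sum_{|\mu|\le K}u_{\mu,l}\,h^{m-\ell(\mu)}\,\tilde r_{\mu\beta}\qquad(\beta\in B_K,\ l=1,2).
$$
These $2\omega(K)$ functions depend linearly on $Q$. On $E_l$, the functions $v_\beta$ and $w_{\beta,l}/h^m$ agree together with their derivatives up to order $K$.

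*In the polynomial case* each $w_{\beta,l}$ is a polynomial of degree at most $CK$. If all of them vanish, then $Q=0$ by (5) and (6). So the map $Q\mapsto(w_{\beta,l})$ is injective, and
$$
\rho K^d/d!\le C\,\omega(K)K^d .
$$
This gives $\rho\le CK^k\le CN^k$.

*In the analytic case* we make the $w_{\beta,l}$ very small instead of zero. Cover $\overline\Omega$ by finitely many polydiscs of a radius $r$, independent of $K$. Choose $r$ so small that $b$ is holomorphic and bounded, and Lemma 1(b) holds, on the concentric polydiscs of radius $5r$. We claim that on those of radius $4r$,
$$
|w_{\beta,l}|\le K^{CK}\|Q\|_* . \tag{7}
$$
Indeed, (P2) bounds the $p^i$ by $C^K$ on the largest polydiscs, and bounds the coefficients of $Q$ by $C^K\|Q\|_*$. There we also have $|\chi_l|\le(C/t)^{4K+1}\le K^{CK}$. By Cauchy's estimate, derivatives of order at most $K$ cost a factor $K!\,C^K$. Lemma 1(b) bounds $h^{m-\ell(\mu)}\tilde r_{\mu\beta}$ by $K!\,C^K$. The binomial coefficients and the number of terms are at most $C^K$, because $\rho\le CK^d$. This proves (7).

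Suppose now that every $w_{\beta,l}$ vanishes to order $D$ at every center. This amounts to at most $C\omega(K)D^d$ linear conditions on $Q$. By the Schwarz lemma, (7) improves by a factor $2^{-D}$ on the polydiscs of radius $2r$. So the derivatives of $w_{\beta,l}$ up to order $K$ are at most $2^{-D}K^{CK}\|Q\|_*$ on $\Omega$.

On $E_1\cup E_2$ we have $|h|\ge c\sqrt t\ge K^{-C}$. Cauchy's estimate on polydiscs of radius $c|h(x)|$ bounds the derivatives of $h^{-m}$ up to order $K$ there by $K^{CK}$. Inserting these bounds into (6) and then (5) gives
$$
\|Q\|_*\le2^{-D}K^{C_1K}\|Q\|_* ,
$$
where $C_1$ does not depend on $D$. For $D=\lceil C_1K\log_2K\rceil+1$ this forces $Q=0$. The number of conditions is therefore at least the dimension of the space of tuples:
$$
\rho K^d/d!\le C\,\omega(K)(K\log K)^d .
$$
Hence $\rho\le CK^k\log^dK$. ∎

**Theorem 2.** *Let the system have type $k$ and let $\Omega$ be admissible. Put $\lambda_n=n^{-2s/(2s+k)}$ in the polynomial case and $\lambda_n=(n/\log^dn)^{-2s/(2s+k)}$ in the analytic case. For all large $n$ and all distributions of Section 3,*
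$$
\mathbb E|\hat f_{\lambda_n}(X)-f^*(X)|^2\le C\lambda_n .
$$

*Proof.* Insert Theorem 1 into Lemma 3 with $N=\lambda_n^{-1/(2s)}$. The series converges because $k\le d<2s$. It is at most $CN^k$ in the polynomial case and $CN^k\log^d(2N)$ in the analytic case. In both cases this is at most $Cn\lambda_n$. ∎

Two remarks extend the theorem. The first concerns smooth boundaries. Suppose that $b\in C^\infty(\mathbb R^d)$ vanishes on $\partial\Omega$ and that $\mathrm{vol}\{x\in\Omega:|b|\le t\}\le Ct^\theta$ for some $\theta>0$. Every domain with $C^\infty$ boundary has such a $b$. Fix $\varepsilon>0$. In the proof of Theorem 1, replace $b$ by a polynomial of degree at most $K^\varepsilon$ that is within $K^{-a}$ of $b$ on $\overline\Omega$. It exists for large $K$ by Jackson's theorem. Then $\eta<t$ on $\partial\Omega$, and $\mathrm{vol}\{x\in\Omega:\eta\le2t\}\le Ct^{\theta'}$ with $\theta'>0$ independent of $a$. The bounds $K^{CK}$ become $\exp(CK^{1+\varepsilon})$ by (P2). We get $\rho(N)\le C_\varepsilon N^{k+d\varepsilon}$, and hence $R_n(\Omega)\le n^{-2s/(2s+k)+o(1)}$.

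The second concerns penalties. If the $L_i$ have order at most $s$, we may minimize over all of $H^s$ and add the term $\Lambda\|Lf\|^2=\Lambda\sum_i\|L_if\|^2$ to (2). This is ridge regression for the squared norm $\|f\|_s^2+(\Lambda/\lambda)\|Lf\|^2$, under which $f^*$ keeps its norm and the features stay bounded. As $\Lambda\to\infty$, the operator $(I+(\Lambda/\lambda)L^*L)^{-1}$ on $H^s$ converges strongly to the projection onto $\mathcal S$. The embedding into $L^2$ is Hilbert–Schmidt, so the sum $\sum_i\min\{1,a_i/\lambda\}$ in Lemma 3 converges to its constrained value. Theorem 2 thus holds for the penalized estimator whenever $\Lambda$ exceeds a threshold depending on $n$.

### 5.2 The Limits of Differential Constraints

A lower bound cannot hold on every domain. The equation $x\cdot\nabla f=0$ has type $d-1$, but on a ball around the origin its only continuous solutions are constants. Away from singular points, however, the exponent of Theorem 2 is attained by every system.

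**Theorem 3.** *Let the system have type $k$ and let $x_0$ be regular. Let $\Omega_t=x_0+t\Omega'$, where $\Omega'$ is a bounded open convex set containing $0$. There is a $t_0>0$ such that for almost every $t\in(0,t_0)$, some $c>0$ and all large $n$,*
$$
R_n(\Omega_t)\ge c\,\big(n\log^{4k}n\big)^{-2s/(2s+k)} .
$$

*Proof.* We may assume that $x_0=0$ and that $\Omega'$ contains the closed unit ball. Take $R$ from Lemma 2, small enough that the real ball of radius $R$ lies in $U$. Put $t_0=R/(4\sup_{\Omega'}|x|)$. It suffices to fix $\tau\in(0,t_0)$ and treat almost every $t\in[\tau,t_0]$. Write $\|\cdot\|_{(t)}$ for the norm of $L^2(\Omega_t)$.

Let $W_K$ be the space of solutions from Lemma 2 with $y$ supported on $B_K$. Its dimension is $\omega(K)$. We will find a subspace of half this dimension on which derivatives are not too large.

*First we show that*
$$
\sup_{|z|<R}|f(z)|\le e^{CK}\|f\|_{(\tau)}\qquad(f\in W_K,\ K\ge1). \tag{8}
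$$
Normalize $\max|y_\beta|=1$. Then the left side is at most $C$, and some Taylor coefficient of $f$ of order at most $K$ has modulus at least $1$. Consider $f(\delta x)$ on the real unit ball, for $\delta\le\min\{1,\tau,R/2\}$. By (P2), its Taylor polynomial of degree $2K$ has $L^2$ norm at least $C^{-2K}\delta^K$. The remainder has norm at most $C(\delta/R)^{2K+1}$. For a small $\delta$ independent of $K$, the second quantity is at most half the first. This proves (8).

*Second, we choose the size of the domain.* Let $\phi_K(t)$ be the logarithm of the Gram determinant in $L^2(\Omega_t)$ of a fixed basis of $W_K$. It is nondecreasing, and by (8) it increases by at most $CK\omega(K)$ on $[\tau,2t_0]$. Apply the weak-type Hardy–Littlewood maximal inequality to the measure $d\phi_K$. It shows that
$$
\phi_K(t+u)-\phi_K(t)\le u\,K\omega(K)\log^2K\qquad\text{for all }0<u\le t_0 \tag{9}
$$
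fails only on a set of $t\in[\tau,t_0]$ of measure at most $C/\log^2K$. These measures are summable over the powers of two. By the Borel–Cantelli lemma, almost every $t$ satisfies (9) for all large powers of two $K$. Fix such $t$ and $K$.

*Third, we select the subspace.* Put $M=6K\log^3K$ and $u_i=2^{-i}t_0$, where $i$ runs from $0$ to the first index with $u_i\le1/M$. For large $K$ there are at most $3\log K$ indices.

The eigenvalues of $\|\cdot\|_{(t+u_i)}^2$ relative to $\|\cdot\|_{(t)}^2$ on $W_K$ are at least $1$, and their logarithms sum to $\phi_K(t+u_i)-\phi_K(t)$. By (9), at most $\omega(K)/(6\log K)$ of them exceed $e^{Mu_i}$. For each $i$ take the span of the remaining eigenvectors, and let $V$ be the intersection of these spans. Then $\dim V\ge\omega(K)/2$. Rounding $u$ up to the next $u_i$ gives
$$
\|f\|_{(t+u)}\le e^{1+Mu}\|f\|_{(t)}\qquad(f\in V,\ 0\le u\le t_0). \tag{10}
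$$

*Finally we bound derivatives on $V$.* Let $f\in V$ with $\|f\|_{(t)}=1$, and let $v$ be a real unit vector. The map $\Phi(z)=f(\cdot+zv)$ is holomorphic near the disc $|z|\le t_0$, with values in $L^2(\Omega_t)$. So $\log\|\Phi(z)\|_{(t)}$ is subharmonic. It is at most $CK$ on the disc by (8). For real $z$ it is at most $1+M|z|$ by (10), since $\Omega_t+zv\subset\Omega_{t+|z|}$.

On the upper half-disc, with $z=re^{\mathrm i\vartheta}$, consider the harmonic function
$$
H(z)=\operatorname{Re}z-\frac2\pi\operatorname{Im}\Big(z\log\frac z{et_0}\Big)=r\Big[\Big(1-\frac{2\vartheta}\pi\Big)\cos\vartheta+\frac2\pi\sin\vartheta\,\log\frac{et_0}r\Big].
$$
It equals $|z|$ on the diameter and is at least $2t_0/\pi$ on the arc. Since $M/K\to\infty$, for large $K$ we have $\log\|\Phi\|_{(t)}\le1+MH$ on the boundary of the half-disc, and hence inside it. The lower half-disc is symmetric. Thus
$$
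\log\|\Phi(z)\|_{(t)}\le1+M|z|\big(2+\log(t_0/|z|)\big).
$$

On the circle $|z|=1/(M\log M)$ the right side is at most a constant. Cauchy's estimate gives $\|(v\cdot\nabla)^jf\|_{(t)}\le C(M\log M)^j$ for $j\le s$. Every partial derivative of order $j$ is a fixed linear combination of such directional derivatives. So the $H^s(\Omega_t)$ norm of $f$ is at most $C(K\log^4K)^s$.

We have shown that $\rho(CK\log^4K)\ge cK^k$ on $\Omega_t$ for all large powers of two $K$. Lemma 3 gives
$$
R_n(\Omega_t)\ge c\min\big\{(K\log^4K)^{-2s},\ K^k/n\big\}.
$$
Choosing $K$ within a factor of two of $(n/\log^{8s}n)^{1/(2s+k)}$ proves the theorem. ∎

### 5.3 Comparison to the Unconstrained Solution

Balls are admissible, so Theorems 2 and 3 together identify the exponent.

**Corollary 1.** *For every system of type $k$ with analytic coefficients, every regular point and almost every sufficiently small radius, the ball $\Omega$ with this center and radius satisfies*
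$$
\lim_{n\to\infty}\frac{\log R_n(\Omega)}{\log n}=-\frac{2s}{2s+k}.
$$
*No admissible domain has a worse exponent.*

Up to logarithmic factors, risk $\epsilon$ on these balls takes $\epsilon^{-1-k/(2s)}$ observations with the equations and $\epsilon^{-1-d/(2s)}$ without them. The equations therefore improve the exponent exactly when $k<d$.

## 6 Complexity of Learning with Invariances

A smooth scalar function is locally invariant under the flows of vector fields $Z_1,\dots,Z_r$ exactly when $Z_if=0$ for all $i$.

**Corollary 2.** *Let the $Z_i$ have coefficients in $\mathcal A$. Let $g$ be the largest dimension spanned at a point of $U$ by the $Z_i$ and their iterated Lie brackets. Then Theorems 2 and 3 hold for the system $Z_if=0$ with $k=d-g$.*

*Proof.* The dimension equals $g$ on a nonempty open set, which contains a regular point. Near that point the fields and their brackets span an analytic involutive distribution of rank $g$. A solution is annihilated by all the brackets. By the Frobenius theorem, there are analytic coordinates in which the local solutions are exactly the functions of $d-g$ coordinates. Hence $\omega(K)=\binom{K+d-g}{d-g}$. ∎

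The corollary covers noncompact groups. For a Lorentz-invariant function of $p\ge3$ four-vectors, generic orbits have dimension $6$. The risk on a box is therefore $O(n^{-2s/(2s+4p-6)})$, although the box is not invariant and contains degenerate orbits.

It also shows that the gain is not bounded by the number of equations. For $2\le g\le d$ take
$$
Z_1=\partial_1,\qquad Z_2=\partial_2+x_1\partial_3+\dots+x_1^{g-2}\partial_g .
$$
With coefficients frozen at any point, these two equations remove two dimensions. Together with their brackets, however, the fields span $\partial_1,\dots,\partial_g$, so they remove $g$ dimensions.

## 7 Example: A Domain with Many Peaks

We now show that Theorem 2 fails on general Lipschitz domains. Let $d\ge3$ and consider the system $\partial_1f=\dots=\partial_{d-1}f=0$, which has type $1$.

In $(0,1)^{d-1}$ take disjoint slabs of widths $1/(2j^2)$ for $j\ge1$. For each large $j$, place at least $c2^{j(d-1)}/j^2$ disjoint open balls of radius $2^{-j}$ in the $j$-th slab. Let $\zeta(x')$ be the distance from $x'$ to the complement of the union of all these balls. Then
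$$
\Omega=\{(x',x_d):\ x'\in(0,1)^{d-1},\ -1<x_d<\zeta(x')\}
$$
is a Lipschitz domain with a cone above each ball.

Fix a nonzero smooth function $\varphi$ supported in $(1/4,3/4)$. For each cone of height $2^{-j}$, the function that equals $\varphi(2^jx_d)$ in that cone and $0$ elsewhere is a solution. These solutions have disjoint supports, and by scaling they satisfy $\|f\|_s\le C2^{js}\|f\|$. Hence $\rho(C2^j)\ge c2^{j(d-1)}/j^2$, and Lemma 3 gives
$$
R_n(\Omega)\ge c\,(n\log^2n)^{-2s/(2s+d-1)} .
$$
Locally the solutions depend on one variable. Yet on this domain they are, up to logarithms, at least as hard to learn as functions of $d-1$ variables.

## 8 Discussion and Conclusion

We showed that a local algebraic count governs the statistical value of a linear differential constraint with analytic coefficients. The type of the system replaces the ambient dimension in the learning rate. The same rule covers physical laws, continuous symmetries and their combinations.

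The bounds leave some room. They match in the exponent but differ by logarithmic factors, and the lower bound concerns almost every small domain of a given convex shape. On a particular large domain, singularities can make learning easier, as the equation $x\cdot\nabla f=0$ shows. Finding the exponent on every admissible domain would require global information that the type does not contain.

We also assumed that the equations hold exactly. Our proof differentiates them about $K$ times, so it gives no useful tolerance for model errors that are only polynomially small in $n$. It gives no polynomial bound on the penalty weight $\Lambda$ either. Rates for approximately satisfied systems with variable coefficients, and for systems whose coefficients are merely smooth, are not settled here.
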